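# Forgetting in Polynomial Time for Log-Concave State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buffered stochastic gradients and fixed-lag smoothers work only if the smoothing distribution of a state space model (SSM) forgets distant information. General forgetting bounds rest on minorization constants that are typically exponentially small in the state dimension $d$. Log-concavity has been proposed as a remedy, through the claim that log-concave smoothing kernels contract at least as fast as the prior dynamics. We show that this claim fails in dimension two, where no buffer length works for all data. We then prove that, for data drawn from the model, every detectable log-concave SSM forgets exponentially in total variation, with time constant $\mathcal O(\Gamma^4d^5)$. Here $\Gamma$ is a stability constant of the linear system. The bound is uniform over the shape of the noise and over all log-concave likelihoods, and it needs no smoothness, positivity or strong convexity. Polynomial dependence on $d$ is unavoidable: some models need a buffer of order $\Gamma\sqrt d$. For noise with independent coordinates, a buffer independent of $d$ controls the error per coordinate.

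## 1 Introduction

Many state space models combine linear dynamics, log-concave noise and a log-concave likelihood. Examples include tracking with Laplace or bounded disturbances, dynamic generalized linear models and stochastic volatility. For long series, inference in these models is made affordable by conditioning on a window of data. Stochastic gradient MCMC does this by surrounding each subsequence with a *buffer* (Ma et al., 2017; Aicher et al., 2019, 2025). Its cost depends on how long the buffer must be.

Two lines of work address this question. The first is the general theory of filter stability. It gives forgetting without a rate under weak conditions (van Handel, 2009), and exponential rates under global or local minorization (Atar and Zeitouni, 1997; Kleptsyna and Veretennikov, 2008; Douc et al., 2009a,b). Non-ergodic signals are covered under further conditions on the noise (Budhiraja and Ocone, 1999; Douc et al., 2010). Minorization constants typically deteriorate exponentially with the dimension. The second line uses convexity. Whiteley (2021) proves dimension-free Wasserstein contraction for log-concave likelihoods when the signal is linear and *Gaussian*. Aicher et al. (2025, Theorem 3) state a contraction bound for all log-concave transition densities. We show that the latter statement is false.

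In this work, we determine what log-concavity does guarantee. First, we prove that Kalman's detectability condition implies exponential forgetting for every log-concave model, at a rate polynomial in $1/d$ and uniform over the noise and the likelihood. To our knowledge, no polynomial bound was known for this class. Second, we deduce error bounds for buffered smoothing distributions and gradients, including a dimension-free bound on the error per coordinate. Third, we show that the main result cannot hold for every data sequence, and that the buffer it requires cannot be independent of $d$.

The proof couples two smoothing paths and follows their midpoint. Log-concavity forces the midpoint to look like a third path of the same model. The midpoint of two well-separated paths has too little noise energy to do so. The paths must therefore stay close, and close paths merge.

## 2 Background

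We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{TV}\le 1$ for total variation distance. A law is *isotropic* if it has mean zero and identity covariance. The letters $c,C$ denote positive universal constants, which may change from line to line.

### 2.1 Log-Concave State Space Models

We consider states $X_t\in\mathbb R^d$ and conditionally independent observations,
$$X_t=AX_{t-1}+\xi_t,\qquad Y_t\mid(X_t=x)\sim g_t(y\mid x),\qquad t=1,\dots,T. \tag{1}$$
The emission densities $g_t$ are jointly measurable and taken with respect to a $\sigma$-finite measure, written $dy$.

**Assumption 1.** The $\xi_t$ are i.i.d. with an isotropic log-concave density $f$. Each function $x\mapsto g_t(y\mid x)$ is log-concave.

This covers every transition density that is jointly log-concave in $(x_{t-1},x_t)$. Such a density gives equality in the Prékopa–Leindler inequality, so it is a fixed density translated by an affine function of $x_{t-1}$ (Dubuc, 1977). A deterministic shift and a linear change of variables then give (1).

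**Assumption 2.** For some $0\le k\le d$ there are statistics $Z_t(Y_t)=HX_t+\zeta_t\in\mathbb R^k$ such that, given $X_t$, the vector $\zeta_t$ has a fixed isotropic log-concave law. There is a matrix $K$ such that $F=(I-KH)A$ has spectral radius less than one.

The last condition says that $(A,H)$ is detectable. With $G=[\,I-KH,\ -K\,]$, define
$$\Gamma=1+\max\{1,\|G\|\}\sum_{j\ge0}\|AF^j\|. \tag{2}$$
If $A$ is stable we may take $k=0$, which places no further condition on the emissions. Then $\Gamma=\sum_{j\ge0}\|A^j\|$, which is at most $1/(1-\|A\|)$ when $\|A\|<1$. We call the model *stationary* if $k=0$ and $X_0$ has the invariant law. That law is log-concave, with covariance at most $\Gamma^2I$.

### 2.2 Buffered Stochastic Gradients

Let $\mathcal S=\{s+1,\dots,s+S\}$ be a random subsequence, and let $\mathcal S^*=\{s+1-B,\dots,s+S+B\}$. Windows are always intersected with $\{1,\dots,T\}$. For a model with parameter $\theta$, the buffered gradient is
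$$\widehat g_\theta(S,B)=\sum_{t\in\mathcal S}\frac{\mathbb E[\nabla_\theta\log p(X_t,Y_t\mid X_{t-1},\theta)\mid Y_{\mathcal S^*}]}{\Pr(t\in\mathcal S)}.$$
Its *buffering error* is $\widehat g_\theta(S,B)-\widehat g_\theta(S,T)$. We put $\gamma=\max_t\Pr(t\in\mathcal S)^{-1}$.

For data $y=y_{1:T}$, let $\beta_t(x)=p(y_{t+1:T}\mid X_t=x)$ and $p_x(y)=\beta_0(x)$. Given $y$, the states form a Markov chain with *smoothing kernels*
$$\Psi_t(x,z)=f(z-Ax)\,g_t(y_t\mid z)\,\beta_t(z)/\beta_{t-1}(x). \tag{3}$$

### 2.3 Log-Concave Measures

We use four known facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa, 1973). In particular, so is $\beta_t$.
- **(F2)** If $W$ is log-concave and $\mathbb E|W|^2\le\sigma^2$, then $\mathbb E e^{|W|/(C\sigma)}\le2$ (Borell, 1974).
- **(F3)** There is a universal $c_0$ such that every isotropic log-concave density on $\mathbb R^d$ satisfies $f(b)\ge e^{-c_0d}\sup f$ for $|b|\le1/9$. If $d=1$, then $f\le1$ (Lovász and Vempala, 2007, Section 5).
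- **(F4)** If $W$ is isotropic and log-concave in $\mathbb R^m$, then $\operatorname{Var}|W|^2\le Cm$ (Klartag and Lehec, 2025).

Only the exponent depends on (F4). The elementary bound $\operatorname{Var}|W|^2\le Cm^2$ gives our results with $d^6$ in place of $d^5$.

## 3 Method

In this section, we construct a coupling of two smoothing paths and state the inequality on which our analysis rests.

### 3.1 Coupling Two Smoothing Paths

The coupling of Knothe (1957) joins two densities of equal mass on $\mathbb R^d$ one coordinate at a time, by matching conditional quantiles. It is explicit, so it depends measurably on any parameters. The following property is the standard step in transport proofs of the Prékopa–Leindler inequality (see McCann, 1997).

**Lemma 1.** *If $\pi$ is the Knothe coupling of densities $\rho,\rho'$ of equal mass, then for every measurable $h\ge0$,*
$$\int\frac{h\big((z+z')/2\big)}{\sqrt{\rho(z)\rho'(z')}}\,\pi(dz,dz')\le\int h(m)\,dm.$$

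The lemma does not need $\rho$ or $\rho'$ to be log-concave. We can therefore apply it to what is left over after a maximal coupling.

> **Algorithm 1: Merge-or-transport coupling**
>
> 1. Input: states $X_0=x$ and $X_0'=x'$, and data $y$ with $p_x(y),p_{x'}(y)\in(0,\infty)$.
> 2. For $t=1,2,\dots$, set $q=\Psi_t(X_{t-1},\cdot)$ and $q'=\Psi_t(X'_{t-1},\cdot)$.
> 3. With probability $\int\min(q,q')$, *merge*: draw $X_t=X_t'$ from the normalized overlap, and move the paths together from then on.
> 4. Otherwise, draw $(X_t,X_t')$ from the normalized Knothe coupling of $(q-q')_+$ and $(q'-q)_+$.

Each path has the smoothing law for its own starting point.

### 3.2 The Midpoint Path

Let $U_n$ be the event that the paths have not merged by time $n$. Put
$$M_t=(X_t+X_t')/2,\qquad\Delta_t=X_t-X_t',$$
and let $\xi_t,\xi_t'$ be the state noises of the two paths.

Fix $r>0$, and call $z$ *rough* if $\inf_{|u|\le r}f(z+u)<f(z)/2$. Call time $t$ *open* if $|A\Delta_{t-1}|\le r$ and neither $\xi_t$ nor $\xi_t'$ is rough. Let $N_n$ count the open times up to $n$.

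**Lemma 2 (Midpoint Domination).** *Under Assumption 1, for $n\le T$ and every measurable $\Phi\ge0$,*
$$\int\sqrt{p_x(y)p_{x'}(y)}\;\mathbb E^y\big[\mathbf 1_{U_n}2^{N_n}\Phi(M_{1:n},y)\big]\,dy\;\le\;\mathbb E\big[\Phi(X_{1:n},Y_{1:T})\mid X_0=M_0\big].$$
*Here $\mathbb E^y$ refers to Algorithm 1, and the right side refers to model (1).*

Until the paths merge, their midpoint is thus dominated by an ordinary path of the model. Each open time gains a further factor of two.

## 4 Error Analysis

We first bound the rate of forgetting (Theorem 1). We then bound the buffering error in total variation (Theorem 2) and per coordinate (Theorem 3). Expectations include the data, which are drawn from the model. Complete proofs are in the Appendix.

### 4.1 Forgetting of the Smoothing Distribution

Let $D_n(x,x',y)=\|p(x_n\mid X_0=x,y)-p(x_n\mid X_0=x',y)\|_{TV}$.

**Theorem 1 (Forgetting in Polynomial Time).** *There is a universal $C$ such that, under Assumptions 1 and 2, the following hold with*
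$$\tau=C\,\Gamma^4d^5.$$

*(a) For all $x,x'$ and all $T\ge n\ge C\Gamma d\,|x-x'|$,*
$$\int\min\{p_x(y),p_{x'}(y)\}\,D_n(x,x',y)\,dy\le13\,e^{-n/\tau}.$$

*(b) Let $X_0$ have any law $\nu$. For all $R>0$ and all $T\ge n\ge2C\Gamma dR$,*
$$\mathbb E\,\|p(x_n\mid X_0,Y_{1:T})-p(x_n\mid Y_{1:T})\|_{TV}\le2\nu(|x|>R)+[C(1+\Gamma R)]^{d/2}e^{-n/(2\tau)}.$$

If $\nu$ has exponential tails, taking $R$ proportional to $n$ in (b) gives exponential decay.

The case $T=n$ is filter stability. Suppose the true initial law is $\mu\le\kappa\nu$. The correct filter is an average of $p(x_n\mid X_0,Y_{1:n})$ over $X_0$. Its expected distance from the filter started at $\nu$ is therefore at most $\kappa$ times the bound in (b).

The proof of (a) has three steps.

1. *Three typical paths.* The noises of both coupled paths obey the law of large numbers. By Lemma 2, so do the noises of the midpoint, as long as the paths have not merged.
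2. *Closeness.* By the parallelogram law, the noise energy of the midpoint falls below the average of the other two by a quarter of the squared distance between the noises. That distance must be small. Detectability then keeps the states close at most times.
3. *Merging.* With $r$ of order $1/d$, few noises are rough. At least a quarter of the times are then open, and Lemma 2 makes it exponentially unlikely to pass them all without merging.

Deriving concentration from midpoints is a classical idea in convex geometry (Maurey, 1991; Arias-de-Reyna et al., 1998). Pairs of paths are used in filtering by Kleptsyna and Veretennikov (2008) and Douc et al. (2009a,b). Our contribution is to combine the two in Lemma 2, and to let the law of large numbers in time replace strong convexity of the model.

### 4.2 Buffering Error Bound

**Theorem 2 (Buffer Length).** *Consider a stationary model satisfying Assumption 1. Let $\varepsilon\in(0,1)$ and*
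$$B\ge C\,\Gamma^4d^5\big(d\log(2d\Gamma)+\log(1/\varepsilon)\big).$$
*Then, for every $T$ and every subsequence,*
$$\mathbb E\,\|p(x_{s:s+S}\mid Y_{1:T})-p(x_{s:s+S}\mid Y_{\mathcal S^*})\|_{TV}\le\varepsilon.$$
*If also $\mathbb E|\nabla_\theta\log p(X_t,Y_t\mid X_{t-1},\theta)|^2\le\mathcal I$ for all $t$, then*
$$\mathbb E\,|\widehat g_\theta(S,B)-\widehat g_\theta(S,T)|\le2\gamma S\sqrt{\mathcal I\varepsilon}.$$

No Lipschitz condition on the score is needed. The bound is stated at the parameter that generated the data. Under the Bayesian joint law, a posterior draw of $\theta$ has the same joint distribution with the data as that parameter. The bound therefore also holds on average over the posterior, provided $\Gamma$ and $\mathcal I$ are bounded on the support of the prior.

### 4.3 A Dimension-Free Bound

Total variation detects an error in a single direction out of $d$. The error per coordinate can be controlled with a much shorter buffer. Let $\mathcal W_2$ denote the quadratic Wasserstein distance.

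**Theorem 3 (Error per Coordinate).** *Consider a stationary model satisfying Assumption 1 in which $\xi_t$ has independent coordinates. For $1\le B\le T$,*
$$\frac1{Td}\sum_{t=1}^T\mathbb E\,\mathcal W_2^2\big(p(x_t\mid Y_{1:T}),\,p(x_t\mid Y_{t-B:t+B})\big)\le\frac{C\,\Gamma^3}{\sqrt B}.$$

Both $A$ and the emissions may couple the coordinates arbitrarily.

## 5 Examples

We first list models to which the bounds apply. We then give two constructions that limit how far they can be improved.

### 5.1 Models

For stable $A$, Theorems 1 and 2 allow any log-concave state noise together with logistic, probit, Poisson log-linear or stochastic volatility emissions. They also allow exact quantization of the state into convex cells.

Theorem 1 covers non-ergodic signals as well. For example, let $X_t=X_{t-1}+\xi_t$ and $Y_t=X_t+\zeta_t$, with any two isotropic log-concave noises. Taking $K=I$ gives $\Gamma=2$. No relation between the tails of the two noises is required.

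### 5.2 Worst-Case Data

Let $\|\cdot\|_{Lip}$ denote the Lipschitz constant of a kernel in the $1$-Wasserstein distance.

**Theorem 4 (No Bound for All Data).** *For every $a\in(0,1)$ there is a stationary model on $\mathbb R^2$ with positive, continuous, log-concave transition and emission densities, $\|A\|=a$ and $A^2=0$, such that:*

*(a) $\sup_y\|\Psi_1\cdots\Psi_n\|_{Lip}\ge1$ for all $1\le n\le T$;*

*(b) for every $B$, with $T=2B+2$ and $t=B+2$,*
$$\sup_y\|p(x_t\mid y_{1:T})-p(x_t\mid y_{t-B:t+B})\|_{TV}=1.$$

Theorem 3 of Aicher et al. (2025) would give the upper bound $a^n$ in (a). Its proof applies Caffarelli's contraction theorem to an arbitrary log-concave source measure, where that theorem does not hold. For instance, a $1$-Lipschitz map from the uniform law on $[0,1]$ to a nontrivial exponential tilt would map $[0,1]$ onto itself. It would then be an isometry, and would preserve the uniform law. The two models to which those authors apply their bound have Gaussian transitions, and our counterexample does not affect them.

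### 5.3 Dependence on Dimension

**Theorem 5 (Lower Bound).** *There are universal $c,d_0$ with the following property. For all $d\ge d_0$ and $\Gamma\ge2$, some stationary model satisfying Assumption 1, with this value of $\Gamma$ and with independent noise coordinates, has*
$$\mathbb E\,\|p(x_t\mid Y_{1:T})-p(x_t\mid Y_{t-B:t+B})\|_{TV}\ge\tfrac12$$
*whenever $B\le c\,\Gamma\sqrt d$ and $2\Gamma\sqrt d\le t\le T$.*

Table 1 collects these results.

**Table 1.** Buffer needed for a fixed accuracy, in the worst case over stationary log-concave models.

| Noise | Data | Error | Buffer |
|---|---|---|---|
| Log-concave | Every sequence | Total variation | None suffices, already for $d=2$ |
| Log-concave | From the model | Total variation | $\Omega(\Gamma\sqrt d)$ and $\mathcal O(\Gamma^4d^6\log(2d\Gamma))$ |
| Independent coordinates | From the model | $\mathcal W_2$ per coordinate | $\mathcal O(\Gamma^6)$ |

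## 6 Discussion

We have shown that log-concavity removes the exponential dependence on dimension from the forgetting time of a state space model. The guarantee holds for data drawn from the model, and it is uniform over noise distributions and likelihoods. It cannot be extended to all data, and in total variation it cannot be made dimension-free.

We have not determined the optimal exponents, and the gap in Table 1 is wide. Other open directions are singular state noise, misspecified models, and Theorem 3 for noise with dependent coordinates.

# Appendix

Section A proves the two lemmas and the upper bounds. Section B gives the constructions for Theorems 4 and 5.

## A Error Analysis Proofs

### A.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The left side is unchanged when both densities are multiplied by the same constant, so assume they have mass one.

Let $d=1$, and let $Q_1,Q_2$ be the quantile functions of $\rho,\rho'$. Almost everywhere on $(0,1)$ their derivatives are $1/\rho(Q_1)$ and $1/\rho'(Q_2)$. The increasing function $m=(Q_1+Q_2)/2$ therefore has derivative $\dot m\ge(\rho(Q_1)\rho'(Q_2))^{-1/2}$ almost everywhere. Every increasing function satisfies $\int_0^1h(m(u))\dot m(u)\,du\le\int h$, which proves the claim.

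For $d>1$, factor each density into its first marginal and a conditional density. Apply the induction hypothesis to the conditional densities, and then the one-dimensional case to the marginals. ∎

*Proof of Lemma 2.* Fix $y$, and put $b_t=\sqrt{\beta_t(X_t)\beta_t(X_t')}$. This lies in $(0,\infty)$ almost surely. Condition on the past at time $t-1$, on the event $U_{t-1}$. Let $\rho=(q-q')_+$ and $\rho'=(q'-q)_+$. The law of $(X_t,X_t')$ restricted to $U_t$ is the Knothe coupling of $\rho$ and $\rho'$.

For a pair $(z,z')$ drawn from this coupling, set
$$\alpha=q'(z)/q(z)<1,\qquad\alpha'=q(z')/q'(z')<1.$$
By (3), all emission and backward factors cancel in the product:
$$\alpha\alpha'=\frac{f(\xi_t+A\Delta_{t-1})\,f(\xi_t'-A\Delta_{t-1})}{f(\xi_t)\,f(\xi_t')}.$$
This is at least $1/4$ if $t$ is open. The Cauchy–Schwarz inequality gives $\sqrt{(1-\alpha)(1-\alpha')}\le1-\sqrt{\alpha\alpha'}$. Writing $I_t$ for the indicator that $t$ is open, we obtain
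$$\sqrt{\rho(z)\rho'(z')}\le2^{-I_t}\sqrt{q(z)q'(z')}\le2^{-I_t}f(M_t-AM_{t-1})\,g_t(y_t\mid M_t)\,\frac{b_t}{b_{t-1}}.$$
The second inequality uses the log-concavity of $f$ and $g_t$. Lemma 1 now gives, for every $h\ge0$,
$$\mathbb E^y\Big[\mathbf 1_{U_t}2^{I_t}\frac{b_{t-1}}{b_t}h(M_t)\,\Big|\,\text{past}\Big]\le\int f(m-AM_{t-1})\,g_t(y_t\mid m)\,h(m)\,dm.$$

Apply this for $t=n,n-1,\dots,1$, starting from the function $\beta_n(m_n)\Phi(m_{1:n},y)$. The result is
$$\mathbb E^y\Big[\mathbf 1_{U_n}2^{N_n}\frac{b_0}{b_n}\beta_n(M_n)\Phi(M_{1:n},y)\Big]\le\int p(m_{1:n},y\mid X_0=M_0)\,\Phi(m_{1:n},y)\,dm_{1:n}.$$
By (F1), $\beta_n(M_n)\ge b_n$. Since $b_0=\sqrt{p_x(y)p_{x'}(y)}$, integrating over $y$ completes the proof. ∎

### A.2 Two Lemmas on the Noise

**Lemma A.1.** *For $r=c/d$ with $c$ small enough, $\xi_1$ is rough with probability at most $1/8$. Moreover, for all $z$ and all $|u|\le\varrho$,*
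$$f(z+u)\le e^{c_0d}f\big(z/(1+9\varrho)\big). \tag{A.1}$$

*Proof.* By log-concavity and (F3), for $\lambda\in(0,1)$, $|b|\le1/9$ and any $v$,
$$f\big((1-\lambda)v+\lambda b\big)\ge f(v)^{1-\lambda}\big(e^{-c_0d}\sup f\big)^\lambda\ge e^{-c_0d\lambda}f(v).$$
Taking $1-\lambda=1/(1+9\varrho)$, $v=z+u$ and $b=-u/(9\varrho)$ gives (A.1).

Next let $f_r(z)=\inf_{|u|\le r}f(z+u)$. Taking $\lambda=9r$, $v=z/(1-\lambda)$ and $b=u/\lambda$ gives $f_r(z)\ge e^{-c_0d\lambda}f(z/(1-\lambda))$. Hence
$$\int f_r\ge e^{-c_0d\lambda}(1-\lambda)^d\ge1-9(c_0+1)dr.$$
The rough set has probability at most $2\int(f-f_r)\le18(c_0+1)dr$. ∎

Fix this $r$, and put $\delta=r/(32\Gamma)$. Let $w_t=(\xi_t,\zeta_t)$. Under model (1), from any starting point, the $w_t$ are i.i.d., isotropic and log-concave in dimension $d+k\le2d$. By (F2), $\mathbb Ee^{|w_1|/L}\le2$ for some $L=C\sqrt d\ge2\sqrt d$. Set $\Lambda=8L\log(8L/\delta)$, and define
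$$\psi(w)=\begin{cases}|w|^2,&|w|\le\Lambda,\\2\Lambda|w|-\Lambda^2,&|w|>\Lambda,\end{cases}\qquad J(w)=|w|\,\mathbf 1\{|w|>\Lambda\}.$$
The function $\psi$ is convex. Call a sequence $w_{1:n}$ *typical* if

1. $\big|\sum_t(\psi(w_t)-\bar\psi)\big|\le n\delta^2$, where $\bar\psi$ is the mean of $\psi(w_1)$ under the model;
2. $\sum_tJ(w_t)\le n\delta$;
3. at most $n/4$ of the $\xi_t$ are rough.

**Lemma A.2.** *Under model (1), $w_{1:n}$ is atypical with probability at most $4e^{-cn\delta^4/d}$.*

*Proof.* Condition 3 fails with probability at most $e^{-n/32}$, by Lemma A.1 and Hoeffding's inequality. For the other two conditions, we use
$$\mathbb E\big[e^{|w_1|/(2L)};\,|w_1|>\Lambda\big]\le2e^{-\Lambda/(2L)}=2\big(\delta/(8L)\big)^4. \tag{A.2}$$
This gives $\mathbb Ee^{J(w_1)/(2L)}\le1+\delta/(4L)$. Condition 2 therefore fails with probability at most $e^{-n\delta/(4L)}$.

For condition 1, let $V=\psi(w_1)-\bar\psi$. Since $\psi$ is a $1$-Lipschitz function of $|w|^2$, (F4) gives $\mathbb EV^2\le Cd$. Let $|\lambda|\le\Lambda^{-2}$, and note that $0\le\bar\psi\le2d\le\Lambda^2$.

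On $\{|w_1|\le\Lambda\}$ we have $|\lambda V|\le1$. On the complement, $0\le V\le\min\{|w_1|^2,2\Lambda|w_1|\}$. Since $\Lambda\ge8L$, it follows there that $V^2e^{|\lambda V|}\le CL^4e^{|w_1|/(2L)}$. By (A.2),
$$\mathbb Ee^{\lambda V}\le1+\lambda^2\,\mathbb E\big[V^2e^{|\lambda V|}\big]\le e^{C\lambda^2d}.$$

Because $\sqrt d\le1/\delta$, we have $\delta^2\Lambda^2/d\le C\delta^2\log^2(C/\delta^2)\le C$. The choice $|\lambda|=c\delta^2/d$ is thus allowed for small $c$. Chernoff's bound shows that condition 1 fails with probability at most $2e^{-cn\delta^4/d}$. The rates $1/32$ and $\delta/(4L)$ are also at least $c\delta^4/d$. ∎

### A.3 Proof of Theorem 1

*Part (a).* Choose $C$ large enough that the bound in Lemma A.2 is at most $4e^{-n/\tau}$, that $2^{-n/4}\le e^{-n/\tau}$, and that the hypothesis implies $|\Delta_0|\le n\delta$.

Let $\mathbb Q$ be the sub-probability measure that gives $y$ the density $\min\{p_x,p_{x'}\}$ and then runs Algorithm 1. By the coupling inequality, it suffices to bound $\mathbb Q(U_n)$.

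Given $y$, the noise
$$w_t=\big(x_t-Ax_{t-1},\ Z_t(y_t)-Hx_t\big)$$
is an affine function of the path. Write $w,w',\bar w$ for the noises of $X,X',M$, so that $\bar w=(w+w')/2$.

*Step 1: three typical paths.* Under $\mathbb Q$, the laws of $(X,y)$ and $(X',y)$ are dominated by the model started at $x$ and at $x'$, respectively. On $U_n$, the law of $(M,y)$ is dominated by the model started at $M_0$. This follows from Lemma 2, since $\min\{p_x,p_{x'}\}\le\sqrt{p_xp_{x'}}$. By Lemma A.2,
$$\mathbb Q\big(U_n,\text{ and one of }w,w',\bar w\text{ is atypical}\big)\le12e^{-n/\tau}.$$

*Step 2: closeness.* For each $t$,
$$|w_t-w_t'|\le\delta+\frac1\delta\Big[\frac{\psi(w_t)+\psi(w_t')}2-\psi(\bar w_t)\Big]+2J(w_t)+2J(w_t').$$
If both vectors have norm at most $\Lambda$, the bracket equals $|w_t-w_t'|^2/4$, and the inequality follows from $u\le\delta+u^2/(4\delta)$. Otherwise the bracket is nonnegative, and the $J$ terms suffice. When all three sequences are typical, summing gives
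$$\sum_{t=1}^n|w_t-w_t'|\le7n\delta.$$

The paths share their observations, so $\zeta_t-\zeta_t'=-H\Delta_t$. Therefore
$$\Delta_t=(I-KH)\Delta_t+KH\Delta_t=F\Delta_{t-1}+G(w_t-w_t').$$
Unrolling this recursion and using (2),
$$\sum_{t=1}^n|A\Delta_{t-1}|\le\Gamma\Big(|\Delta_0|+\sum_{t=1}^n|w_t-w_t'|\Big)\le8\Gamma n\delta=\frac{nr}4.$$

*Step 3: merging.* When all three sequences are typical, at most $n/4$ times have $|A\Delta_{t-1}|>r$. At most $n/2$ times have $\xi_t$ or $\xi_t'$ rough. Thus $N_n\ge n/4$. Lemma 2 with $\Phi=1$ gives $\mathbb Q(U_n,\,N_n\ge n/4)\le2^{-n/4}$. Adding the bound from Step 1 proves (a).

*Part (b).* Let $p_\nu=\int p_x\,\nu(dx)$. By convexity, the left side is at most
$$\iint\nu(dx)\,\nu(dx')\int\frac{p_x(y)p_{x'}(y)}{p_\nu(y)}\,D_n(x,x',y)\,dy.$$
Under the probability measure in this integral, both $x$ and $x'$ have law $\nu$. Pairs with $|x|>R$ or $|x'|>R$ thus contribute at most $2\nu(|x|>R)$.

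For $|x|\le R$ we have $|Ax|\le\Gamma R$. By (A.1), $p_x\le p^*$, where
$$p^*(y)=e^{c_0d}\int f\Big(\frac z{1+9\Gamma R}\Big)p(y\mid X_1=z)\,dz,\qquad\int p^*\,dy=e^{c_0d}(1+9\Gamma R)^d.$$
For the remaining pairs, $D_n\le1$ then gives
$$\frac{p_xp_{x'}}{p_\nu}D_n\le\big(\min\{p_x,p_{x'}\}D_n\big)^{1/2}\Big(\frac{p_xp_{x'}\,p^*}{p_\nu^2}\Big)^{1/2}.$$
By Cauchy–Schwarz and part (a), these pairs contribute at most $\big(13e^{-n/\tau}\int p^*dy\big)^{1/2}$. ∎

### A.4 Proof of Theorem 2

Put $V=X_{s:s+S}$, $a=s-B$, $b=s+S+B$ and $W=Y_{a+1:b}$. Given $(X_a,X_b,W)$, the vector $V$ is independent of the other observations. By convexity, the expected total variation error is at most
$$\mathbb E\|p(v\mid X_a,X_b,W)-p(v\mid X_a,W)\|_{TV}+\mathbb E\|p(v\mid X_a,W)-p(v\mid W)\|_{TV}.$$
If the window reaches an end of the series, the corresponding boundary state and term are omitted.

By the Markov property, the second term equals $\mathbb E\|p(x_s\mid X_a,W)-p(x_s\mid W)\|_{TV}$. Theorem 1(b) applies to it with $n=B$.

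The first term is the expected distance between the joint law of $(V,X_b)$ and the product of its marginals, given $(X_a,W)$. It is symmetric in $V$ and $X_b$, so it equals
$$\mathbb E\|p(x_b\mid X_{s+S},Y_{s+S+1:b})-p(x_b\mid X_a,W)\|_{TV}.$$
Condition on $(X_a,Y_{a+1:s+S})$, apply Theorem 1(b) with $\nu$ the conditional law of $X_{s+S}$, and average.

Each of the two terms is therefore at most
$$2\Pr(|X_0|>R)+[C(1+\Gamma R)]^{d/2}e^{-B/(2\tau)},$$
provided $B\ge2C\Gamma dR$. Let $u=\log(16/\varepsilon)$ and $R=C\Gamma\sqrt d\,u$. By (F2), $\Pr(|X_0|>R)\le\varepsilon/8$. Since $d\log u\le d\log d+u$, the stated $B$ satisfies the proviso and makes each term at most $\varepsilon/2$.

For the gradient, any probability measures $\alpha,\alpha'$ and any function $h$ satisfy
$$\Big|\int h\,d(\alpha-\alpha')\Big|^2\le2\|\alpha-\alpha'\|_{TV}\int|h|^2\,d(\alpha+\alpha').$$
Apply this to the two conditional laws of $V$, with $h$ the weighted sum of scores. That sum has second moment at most $\gamma^2S^2\mathcal I$. Cauchy–Schwarz over the data gives the claim. ∎

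### A.5 Proof of Theorem 3

Split $\{1,\dots,T\}$ into at most $2T/B$ blocks of length at most $B$. Relabel one block as $\{1,\dots,n\}$. Let $\partial=(X_0,X_{n+1})$, and define
$$\mu=p(x_{1:n}\mid Y_{1:n}),\qquad\mu_\partial=p(x_{1:n}\mid Y_{1:n},\partial).$$
The density $\mu$ is log-concave.

Given $(Y_{1:n},\partial)$, draw $(X,X')$ from the Knothe coupling of $\mu_\partial$ and $\mu$. Unconditionally, both paths have the prior law. Let $M$ be their midpoint, and put
$$\Phi(x)=\lambda\sum_{t=2}^n\big(d-|x_t-Ax_{t-1}|^2\big),\qquad\lambda=B^{-1/2}.$$
Apply Lemma 1 with $h=\mu e^\Phi$, use $\mu(M)\ge\sqrt{\mu(X)\mu(X')}$, and average over $(Y_{1:n},\partial)$. This gives
$$\mathbb E\Big[e^{\Phi(M)}\sqrt{\mu(X)/\mu_\partial(X)}\Big]\le\mathbb Ee^{\Phi(X)}\le e^{C\lambda^2nd}.$$
The last step uses the independence of the coordinates, their bounded fourth moments, and $e^{-u}\le1-u+u^2/2$ for $u\ge0$.

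By the parallelogram law and Jensen's inequality,
$$\frac\lambda4\sum_{t=2}^n\mathbb E|\xi_t-\xi_t'|^2=\mathbb E\Phi(M)\le\tfrac12I(\partial;X_{1:n}\mid Y_{1:n})+C\lambda^2nd,$$
where $I$ denotes mutual information. The Markov property gives
$$I(\partial;X_{1:n}\mid Y_{1:n})\le I(\partial;X_{1:n})\le2I(X_0;X_1)\le d\log(2\pi e\Gamma^2).$$
For the last inequality, $X_1$ has covariance at most $\Gamma^2I$, and $\xi_1$ has nonnegative entropy by (F3). It follows that $\sum_t\mathbb E|\xi_t-\xi_t'|^2\le C\Gamma d\sqrt B$. By Young's convolution inequality,
$$\sum_{t=1}^n\mathbb E|\Delta_t|^2\le\Gamma^2\Big(\mathbb E|\Delta_1|^2+\sum_{t=2}^n\mathbb E|\xi_t-\xi_t'|^2\Big)\le4\Gamma^4d+C\Gamma^3d\sqrt B.$$

Let $W$ be any set of observations that contains the block. Then $p(x_t\mid W)$ is an average over $\partial$ of $p(x_t\mid Y_{1:n},\partial)$. By convexity,
$$\mathbb E\,\mathcal W_2^2\big(p(x_t\mid W),\,p(x_t\mid Y_{1:n})\big)\le\mathbb E|\Delta_t|^2.$$
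Both the full data and the buffered window around $t$ contain the block. Using the triangle inequality and summing over blocks bounds the left side of Theorem 3 by $C(\Gamma^4/B+\Gamma^3/\sqrt B)$. This proves the theorem for $B\ge\Gamma^2$. For $B<\Gamma^2$, the trivial bound $4\Gamma^2$ suffices. ∎

## B Model Details

### B.1 Proof of Theorem 4

Let $X_t=(e_t,u_t)$, where the $e_t$ are i.i.d. with Laplace density $\frac12e^{-|e|}$. Let
$$u_t=ae_{t-1}+\mathcal N(0,1),\qquad Y_t=\big(u_t-ae_t+\mathcal N(0,1),\ e_t+e_t'\big).$$
The $e_t'$ have the same Laplace law, and all noises are independent. This model has $\|A\|=a$ and $A^2=0$.

Take $y_j=(c_j,2\ell)$ with $\ell>0$. We integrate out $u_{1:T}$ and use $|e|+|2\ell-e|=2\ell+2\operatorname{dist}(e,[0,2\ell])$. This gives
$$p(e_{1:T}\mid e_0,y)\propto\prod_{j=1}^T\exp\Big\{-\tfrac14\big(c_j+a(e_j-e_{j-1})\big)^2-2\operatorname{dist}(e_j,[0,2\ell])\Big\}. \tag{B.1}$$

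For (a), take all $c_j=0$ and $e_0=\ell+s$. Let $\ell\to\infty$. By dominated convergence, $(e_j-\ell)_j$ converges, together with its first moments, to a centered Gaussian random walk started at $s$. The conditional means of $e_n$ for $s=1$ and $s=0$ therefore differ by $1+o(1)$. A difference of means is a lower bound on the $1$-Wasserstein distance.

For (b), take $c_1=-a\ell$ and $c_j=0$ for $j\ge2$. The full posterior is proportional to $e^{-|e_0|}$ times the product in (B.1). Under it, $e_t-\ell$ is tight as $\ell\to\infty$, by dominated convergence. The buffered posterior uses only $y_{2:T}$. It is proportional to $e^{-|e_1|}$ times the factors with $j\ge2$, and under it $e_t$ itself is tight. The total variation distance therefore tends to one. ∎

### B.2 Proof of Theorem 5

Let $m=d-1$, $\kappa\in(0,1]$ and $v=m^{-1/2}(1,\dots,1)\in\mathbb R^m$. For $X_t=(e_t,u_t)\in\mathbb R\times\mathbb R^m$, set
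$$e_t=(1-\kappa)e_{t-1}+\xi_t^0,\qquad u_t=e_{t-1}v+\xi_t^1,\qquad Y_t=u_t-e_tv+\omega_t.$$
The noises are independent. Here $\xi_t^0\sim\mathcal N(0,1)$, $\xi_t^1$ is uniform on $[-\sqrt3,\sqrt3]^m$, and $\omega_t$ is uniform on $[-1/m,1/m]^m$.

Assumption 1 holds, and $\Gamma=1+\sqrt{1+(1-\kappa)^2}/\kappa$. This takes every value in $[2,\infty)$, and $1/\kappa\le\Gamma\le3/\kappa$. With $D_t=e_t-e_{t-1}$, the observations are
$$Y_t=\xi_t^1+\omega_t-D_tv.$$

*The full data locate $e_t$.* Let $\widehat D_t$ be $-\sqrt m$ times the midrange of the coordinates of $Y_t$. The errors $\widehat D_t-D_t$ are i.i.d., centered and independent of $\xi^0$. The midrange of $\xi_t^1$ has variance $6/((m+1)(m+2))$, and $\omega_t$ moves it by at most $1/m$. The errors thus have variance at most $12/m$.

Let $N=\lceil\sqrt m/\kappa\rceil$, so that $N\le t$. Sum the identity $\xi_j^0=\kappa e_{j-1}+D_j$ over $t-N<j\le t$ to obtain
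$$e_t=\frac1{\kappa N}\sum_j\xi_j^0+\sum_ja_jD_j,\qquad a_j=\frac{\kappa(j-t+N)-1}{\kappa N}\in[-1,1].$$
The estimate $\widehat e=\sum_ja_j\widehat D_j$ therefore satisfies
$$\mathbb E(\widehat e-e_t)^2\le\frac1{\kappa^2N}+\frac{12N}m\le\frac{25}{\kappa\sqrt m}=:\sigma^2.$$
By Chebyshev's inequality, the interval $[\widehat e-2\sigma,\widehat e+2\sigma]$ has expected probability at least $3/4$ under the full posterior.

*The window does not locate $e_t$.* The $n\le2B+1$ observations in the window depend on $e$ only through the increments $D_j$. Given those increments, $e_t$ is Gaussian with precision
$$P=1-(1-\kappa)^2+n\kappa^2\le\kappa(3+2B\kappa).$$
The buffered posterior density of $e_t$ is thus at most $\sqrt{P/(2\pi)}$. It gives any interval of length $4\sigma$ probability at most
$$2\sigma\sqrt P\le10\sqrt{(3+2B\kappa)/\sqrt m}.$$
This is at most $1/4$ when $d\ge d_0$ and $B\le c\Gamma\sqrt d$. The expected total variation distance is then at least $3/4-1/4=1/2$. ∎
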